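# A Short Derivation of the Variance of Sketches over Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—Rusu and Dobra computed the variance of AGMS sketches built over samples, for the size of join and the self-join size. For Bernoulli sampling and for uniform sampling with or without replacement, they found that it consists of a sampling term, a rescaled sketch term, and an interaction term. We give a short, self-contained proof under their assumptions: the signs are 4-wise independent and independent of the samples, and the two relations of a join are sampled independently.**

**The proof treats the averaged sketch as one random matrix and holds it fixed while averaging over the sample. The sampling term and the interaction term then come from the diagonal and the off-diagonal entries of the same sum. We also correct two coefficients in the printed formula for sampling with replacement, and derive the two self-join formulas that the original paper omits, for samples of fixed size at least two.**

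## I. Introduction

A stream that arrives too quickly to be sketched can be sampled first. The resulting estimate has two sources of error, and its variance is not obtained by adding their variances. Rusu and Dobra [1] determined it exactly. Their main result has a generic part, valid for any sampling process [1, Props. 9–12], and an explicit part for three types of sampling [1, Props. 13–16 and Sec. V-E]. For an average of $n$ sketches, the explicit part has the form

$$\text{variance}=\text{sampling variance}+\text{constant}\cdot\text{sketch variance}+\frac1n\cdot\text{interaction}.$$

The derivation outlined in [1] computes the variance of one sketch and the covariance of two sketches that share a sample. It then obtains binomial, multinomial and hypergeometric moments from generating functions, substitutes them, and regroups each result into three terms. Most of this algebra is not printed.

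We prove the whole result without these steps. The contributions are:

- One calculation gives the size of join variance for all three types of sampling. It applies a single second-moment identity once to each relation.
- One orthogonal expansion gives the Bernoulli self-join variance. It uses only the independence, mean and variance of the selection indicators.
- A count of overlapping pairs gives the self-join variance for samples of size at least two, with or without replacement. The decomposition is asserted for these cases in [1], but the formulas are not given.

Section II fixes the notation. Sections III and IV establish the facts we need about sampling and sketches. Section V proves the main result, Section VI draws two consequences, and Section VII concludes.

### Related Work

AGMS sketches and their variance are due to Alon, Gibbons, Matias and Szegedy [2], [3]. Writing a sketch estimate as a random bilinear form with uncorrelated off-diagonal coefficients is standard; see [4] and, recently, [5, App. B.4]. Our sampling tools are also classical. Orthogonal expansions and the classification of pairs by their overlap come from the theory of U-statistics begun by Hoeffding [6]. Frank [7] treats sums over pairs in sampled graphs. Nirkhiwale, Dobra and Jermaine [8] analyze sampled joins through first- and second-order inclusion probabilities, as we do in Proposition 1. McGregor et al. [9] study the space needed to estimate statistics from a sampled stream.

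The closest alternative to the derivation in [1] that we know is to condition on the *sample* and apply the law of total variance. Rafiei and Deng [10] bound the variance of a related estimator in this way. That argument gives the generic formulas, and we claim no novelty for Proposition 3, which is a form of it. For the explicit formulas it leaves two separate moment computations, one for the sampling variance and one for the expected sketch variance, followed by the regrouping. Our simplification is to condition on the *sketch*. One computation then produces all three terms, already separated. No result from the cited papers is used in the proofs.

## II. Preliminaries

Let $F$ and $G$ be nonempty relations whose join attribute takes values in a finite ordered set $I$, and let $f,g\in\mathbb R^I$ be their frequency vectors. The size of join is $f\cdot g=\sum_i f_ig_i$ and the self-join size is $f\cdot f$. Samples $F'$ and $G'$ have frequency vectors $f'$ and $g'$. We put $N=|F|$.

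The letters $i,j$ denote values, and $s,t,u,v$ denote tuples. A tuple used to index a vector or matrix over $I$ stands for its value. For example, $\sum_{s\in F}z_s=f\cdot z$.

## III. Sampling

A *Bernoulli* sample keeps each tuple independently with probability $p>0$. A sample *with replacement* consists of $m\ge1$ independent uniform draws. A sample *without replacement* is a uniformly random list of $m$ distinct tuples, $1\le m\le N$. In all three cases we call the entries of the sample *draws*.

Set $\theta=0$ for sampling with replacement and $\theta=1$ otherwise. Call a sequence of tuples of $F$ *admissible* if $\theta=0$ or its entries are distinct, and write $\sum^*$ for a sum over admissible sequences.

A sequence of $r$ distinct draws always returns an admissible sequence. The expected number of such sequences of draws that return a given admissible sequence is, in the three cases respectively,

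$$\lambda_r=p^r,\qquad \lambda_r=\frac{(m)_r}{N^r},\qquad \lambda_r=\frac{(m)_r}{(N)_r}.$$

Here $(m)_r=m(m-1)\cdots(m-r+1)$ counts the sequences of $r$ distinct draws, and the last two expressions are read as $0$ when $r>m$. By linearity of expectation, every function $h$ satisfies

$$E\Big[\sum_{\text{distinct draws}}h(t_1,\dots,t_r)\Big]=\lambda_r\sum\nolimits^*h(t_1,\dots,t_r).\tag{1}$$

**Proposition 1 (Sampling).** *For each of the three types of sampling, the scaled vector $x=f'/\lambda_1$ has mean $f$, and for every fixed $z\in\mathbb R^I$,*

$$E\big[(x\cdot z)^2\big]=a\,(f\cdot z)^2+b\sum_i f_iz_i^2,\qquad a=\frac{\lambda_2}{\lambda_1^2},\quad b=\frac{\lambda_1-\theta\lambda_2}{\lambda_1^2}.\tag{2}$$

*Proof.* The mean is (1) with $r=1$. The square $(f'\cdot z)^2$ is the sum of $z_sz_t$ over ordered pairs of distinct draws, plus the sum of $z_s^2$ over draws. By (1), its mean is

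$$\lambda_2\Big[(f\cdot z)^2-\theta\sum_if_iz_i^2\Big]+\lambda_1\sum_if_iz_i^2 .$$

Divide by $\lambda_1^2$. ∎

In the notation $\alpha=\frac mN$, $\alpha_1=\frac{m-1}{N-1}$, $\alpha_2=\frac{m-1}{N}$ of [1], the constants are:

| Sampling | $\lambda_1$ | $a$ | $b$ |
|---|---|---|---|
| Bernoulli | $p$ | $1$ | $(1-p)/p$ |
| With replacement | $\alpha$ | $\alpha_2/\alpha$ | $1/\alpha$ |
| Without replacement ($N\ge2$) | $\alpha$ | $\alpha_1/\alpha$ | $(1-\alpha_1)/\alpha$ |

For $G$ we write $y,c,d$ in place of $x,a,b$, and $q,\beta,\beta_1,\beta_2$ in place of $p,\alpha,\alpha_1,\alpha_2$.

## IV. Sketches

Let $\xi^1,\dots,\xi^n$ be independent families of 4-wise independent uniform signs indexed by $I$, jointly independent of the samples. The average of $n$ AGMS estimators for two vectors $x,y$ is

$$\frac1n\sum_{k=1}^n(\xi^k\cdot x)(\xi^k\cdot y)=x^\top Wy,\qquad W_{ij}=\frac1n\sum_{k=1}^n\xi_i^k\xi_j^k .$$

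**Proposition 2 (Sketch Matrix).** *The matrix $W$ is symmetric and $W_{ii}=1$. The entries $W_{ij}$ with $i<j$ are uncorrelated, with mean $0$ and variance $1/n$.*

*Proof.* The first claim is clear. Consider the constant $1$ and the products $\xi_i^k\xi_j^k$ with $i<j$ and $k\le n$. Each has square $1$. A product of two different ones has at most four sign factors, one of which occurs exactly once, so its mean is $0$. These variables are therefore orthonormal, and the $W_{ij}$ are averages of disjoint groups of $n$ nonconstant ones. ∎

Nothing else about the sketch will be used. The expansion

$$x^\top Wy=x\cdot y+\sum_{i<j}(x_iy_j+x_jy_i)W_{ij}\tag{3}$$

shows that, for fixed $x$ and $y$, the estimator has mean $x\cdot y$ and variance $V(x,y)/n$, where

$$V(x,y)=\sum_{i<j}(x_iy_j+x_jy_i)^2=\sum_ix_i^2\sum_jy_j^2+(x\cdot y)^2-2\sum_ix_i^2y_i^2.\tag{4}$$

Put $w_{ij}=E[W_{ij}^2]$, which is $1$ for $i=j$ and $1/n$ otherwise. Taking $x$ to be a coordinate vector gives

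$$E\big[(Wy)_i\big]=y_i,\qquad E\big[(Wy)_i^2\big]=y_i^2+\frac1n\sum_{j\ne i}y_j^2=\sum_jw_{ij}y_j^2.\tag{5}$$

## V. Sketches over Samples

### A. Generic Sampling

**Proposition 3 (Generic Sampling).** *Let the samples have any joint distribution for which the moments below are finite. Let $C$ be a constant and $D$ a function of the samples. Define the sampling estimator $Y=C\,f'\cdot g'+D$ and its sketched version $X=C\,f'^\top Wg'+D$. Then*

$$E[X]=E[Y],\qquad \operatorname{Var}[X]=\operatorname{Var}[Y]+\frac{C^2}{n}E\big[V(f',g')\big].\tag{6}$$

*Proof.* By (3), $X=Y+C\sum_{i<j}(f'_ig'_j+f'_jg'_i)W_{ij}$. The samples are independent of $W$. By Proposition 2, the terms of the sum therefore have mean $0$ and are uncorrelated with each other and with $Y$. Add the variances. ∎

For independent samples, (4) gives

$$E[V(f',g')]=\sum_iE[f_i'^2]\sum_jE[g_j'^2]+\sum_{i,j}E[f'_if'_j]E[g'_ig'_j]-2\sum_iE[f_i'^2]E[g_i'^2].$$

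For $g'=f'$ it gives $E[V(f',f')]=2\sum_{i\ne j}E[f_i'^2f_j'^2]$. With $D=0$, these two cases of (6) are Propositions 11 and 12 of [1]. Setting $n=1$ gives Propositions 9 and 10.

Equation (6) also shows that the part of $\operatorname{Var}[X]$ free of $n$ is the sampling variance $\operatorname{Var}[Y]$, so we never compute it separately. In each of the next three propositions, the terms are listed in the order sampling, sketch, interaction.

### B. Size of Join

**Proposition 4 (Size of Join).** *Let $F$ and $G$ be sampled independently, each by any of the three types of sampling, and let $x,y$ be the scaled frequency vectors. Put*

$$K_{ij}=bc\,f_ig_j^2+ad\,f_i^2g_j+bd\,f_ig_j .$$

*Then $X=x^\top Wy$ has mean $f\cdot g$, and*

$$\operatorname{Var}[X]=\Big[(ac-1)(f\cdot g)^2+\sum_iK_{ii}\Big]+\frac{ac}{n}V(f,g)+\frac1n\sum_{i\ne j}K_{ij}.\tag{7}$$

*Proof.* By independence, $E[X\mid W]=f^\top Wg$, which has mean $f\cdot g$. Equation (2) with $z=Wy$ gives

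$$E[X^2\mid W,y]=a(f^\top Wy)^2+b\sum_if_i(Wy)_i^2 .$$

Each square on the right is the square of a linear form in $y$, so (2) applies again:

$$E[X^2\mid W]=ac(f^\top Wg)^2+ad\sum_jg_j(Wf)_j^2+bc\sum_if_i(Wg)_i^2+bd\sum_{i,j}f_ig_jW_{ij}^2 .$$

Averaging over $W$ by (4) and (5) yields

$$E[X^2]=ac\Big[(f\cdot g)^2+\frac1nV(f,g)\Big]+\sum_{i,j}w_{ij}K_{ij}.$$

Subtract $(f\cdot g)^2$. ∎

With the Bernoulli row of the table, (7) is Proposition 13 of [1], term by term. With the last row it is Proposition 16. With the middle row it is Proposition 15, subject to the correction in Section V-E.

### C. Self-Join Size for Bernoulli Sampling

**Proposition 5 (Self-Join Size).** *For a Bernoulli sample, let $b=(1-p)/p$ and*

$$X=\frac1{p^2}f'^\top Wf'-\frac{1-p}{p^2}|F'| .$$

*Then $X$ has mean $f\cdot f$, and*

$$\begin{aligned}\operatorname{Var}[X]={}&\sum_i\big[b\,f_i(2f_i-1)^2+2b^2f_i(f_i-1)\big]\\&+\frac1nV(f,f)+\frac1n\sum_{i\ne j}\big(4b\,f_if_j^2+2b^2f_if_j\big).\end{aligned}\tag{8}$$

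*Proof.* Order the tuples of $F$, and write the indicator that tuple $s$ is kept as $p(1+\varepsilon_s)$. The variables $\varepsilon_s$, one per tuple, are independent with mean $0$ and variance $b$. Since $W_{ss}=1$,

$$\begin{aligned}X&=\sum_{s\ne t}(1+\varepsilon_s)(1+\varepsilon_t)W_{st}+\sum_s(1+\varepsilon_s)\\&=f^\top Wf+\sum_s\varepsilon_s\big(2(Wf)_s-1\big)+2\sum_{s<t}\varepsilon_s\varepsilon_tW_{st}.\end{aligned}$$

The variables $1$, $\varepsilon_s$ and $\varepsilon_s\varepsilon_t$ ($s<t$) are mutually orthogonal and independent of $W$. Hence $E[X\mid W]=f^\top Wf$, and the variances of the terms add. By (4) and (5), their sum is

$$\frac1nV(f,f)+b\sum_if_i\Big[(2f_i-1)^2+\frac4n\sum_{j\ne i}f_j^2\Big]+2b^2\sum_if_i\Big[f_i-1+\frac1n\sum_{j\ne i}f_j\Big].$$

This is (8). ∎

In the first line of (8), the coefficients of $f_i^3$, $f_i^2$ and $f_i$ are

$$4b=\frac{4(1-p)}p,\qquad 2b(b-2)=\frac{2(1-p)(1-3p)}{p^2},\qquad b(1-2b)=-\frac{(1-p)(2-3p)}{p^2}.$$

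Thus (8) is Proposition 14 of [1].

### D. Self-Join Size for Sampling with and without Replacement

We have now covered every variance formula displayed in Section V of [1]. The two cases it omits can be treated together. For $m\ge2$, the estimators of [1, Secs. III-D and III-E], applied to the sketch, both take the form

$$X=\frac{f'^\top Wf'-m}{\lambda_2}+\theta N.\tag{9}$$

Define

$$\kappa_0=\frac{\lambda_4}{\lambda_2^2},\qquad\kappa_1=\frac{\lambda_3-\theta\lambda_4}{\lambda_2^2},\qquad\kappa_2=\frac{\lambda_2-2\theta\lambda_3+\theta\lambda_4}{\lambda_2^2}.$$

**Proposition 6 (Self-Join Size).** *For a sample of size $m\ge2$, with or without replacement, the estimator (9) has mean $f\cdot f$, and*

$$\begin{aligned}\operatorname{Var}[X]={}&\Big[(\kappa_0-1)(f\cdot f-\theta N)^2+\sum_i\big(4\kappa_1f_i(f_i-\theta)^2+2\kappa_2f_i(f_i-\theta)\big)\Big]\\&+\frac{\kappa_0}nV(f,f)+\frac1n\sum_{i\ne j}\big(4\kappa_1f_if_j^2+2\kappa_2f_if_j\big).\end{aligned}\tag{10}$$

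*Proof.* The numerator $U'=f'^\top Wf'-m$ is the sum of $W_{st}$ over ordered pairs of distinct draws. Let $U=\sum^*W_{st}=f^\top Wf-\theta N$. By (1), $E[U'\mid W]=\lambda_2U$, so $E[X\mid W]=f^\top Wf$.

Define three sums, over admissible sequences of length four, three and two:

$$P_4=\sum\nolimits^*W_{st}W_{uv},\qquad P_3=\sum\nolimits^*W_{st}W_{su},\qquad P_2=\sum\nolimits^*W_{st}^2.$$

Two ordered pairs of distinct draws are disjoint, share one draw (in four ways), or share both (in two ways). Since $W$ is symmetric, (1) gives

$$E[U'^2\mid W]=\lambda_4P_4+4\lambda_3P_3+2\lambda_2P_2 .$$

Let $R=\sum_{s\in F}((Wf)_s-\theta)^2$. Then

$$U^2=P_4+\theta(4P_3+2P_2),\qquad R=P_3+\theta P_2 .$$

For $\theta=0$ these identities hold by definition. For $\theta=1$ they follow from the same classification, applied to pairs of tuples of $F$. Eliminating $P_4$ and $P_3$, with $\theta^2=\theta$, gives

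$$E\big[(X-\theta N)^2\mid W\big]=\kappa_0U^2+4\kappa_1R+2\kappa_2P_2 .$$

By (4) and (5), $E[U^2]=(f\cdot f-\theta N)^2+V(f,f)/n$, and

$$E[R]=\sum_if_i\Big[(f_i-\theta)^2+\frac1n\sum_{j\ne i}f_j^2\Big],\qquad E[P_2]=\sum_if_i\Big[f_i-\theta+\frac1n\sum_{j\ne i}f_j\Big].$$

Substitute these values and subtract $(f\cdot f-\theta N)^2$. ∎

### E. Discussion

The proofs explain the shape of the result. An exact join compares values through the identity matrix, and a sketch compares them through $W$. Sampling noise passes through entry $(i,j)$ with weight $w_{ij}$. The diagonal, with weight $1$, contributes to the sampling variance. The other entries, with weight $1/n$, give the interaction. This is why the same coefficients appear in both terms.

One printed formula needs correction. For sampling with replacement, the coefficients of $f_ig_j^2$ and $f_i^2g_j$ in (7) are

$$bc=\frac{\beta_2}{\alpha\beta},\qquad ad=\frac{\alpha_2}{\alpha\beta}.$$

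Equation (27) of [1], and its sampling-only counterpart, Equation (10) of [1], have additional factors $|F|\alpha$ and $|G|\beta$ in these places. To see that the factors must be removed, let each relation consist of two tuples, all with the same value, and draw two samples from each. The estimator is always $4$, so its variance is $0$. Formula (7) gives $-12+4+4+4=0$, whereas the printed formulas give $-12+8+8+4=8$.

## VI. Applications

### A. F-AGMS Sketches

The experiments in [1] use F-AGMS sketches [11], which have the structure of CountSketch [12]. One row with $n$ buckets computes $x^\top Wy$ for

$$W_{ij}=\xi_i\xi_j\,\mathbf 1[h(i)=h(j)].$$

Assume that the signs $\xi$ are uniform and 4-wise independent, that $\Pr[h(i)=h(j)]=1/n$ for $i\ne j$, and that $\xi$, $h$ and the samples are independent. Given $h$, the entries with $i<j$ have mean $0$ and are orthogonal. Also $E[W_{ij}^2]=\Pr[h(i)=h(j)]=1/n$. The conclusion of Proposition 2 therefore holds, and Propositions 3–6 are exact for one F-AGMS row as well.

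### B. Comparison with Sketching the Entire Stream

In Propositions 4–6 we found that $E[X\mid W]$ is the estimate $Z$ produced by the same sketch on the unsampled data. Let $J$ be the true answer. Jensen's inequality gives

$$E[\varphi(X-J)]\ge E[\varphi(Z-J)]$$

for every convex $\varphi$. For these estimators, built on averaged AGMS sketches or on one F-AGMS row, sampling cannot reduce the expected absolute error. The improvement from sampling observed in [1, Sec. VII-D] thus cannot hold in expectation under our assumptions. The argument does not cover medians of several rows or correlated samples of the two relations.

## VII. Conclusions

The variance formulas of Rusu and Dobra, with two coefficients corrected, follow from the orthogonality of the entries of the sketch matrix and from elementary facts about sampled tuples. Holding the sketch fixed yields the sampling, sketch and interaction terms together. It removes the covariance calculation, the moment generating functions and the regrouping for each type of sampling. The same method supplies the two self-join formulas for samples of fixed size at least two.
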